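\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Partial Commitment and Randomization in Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does Sender benefit from a limited ability to commit? We study finite Sender-Receiver games in which Sender can declare which messages he will use and cap the expectations of finitely many given statistics of the message and the state. Suppose that, in each state, at least one statistic depends on the message. Then, for generic preferences, this ability is valuable if and only if a Sender who has it strictly gains from randomizing. With at least three actions and two states, the condition on the statistics is also necessary for this equivalence. The theorem of Kamenica and Lin is the case of full commitment. Ours also covers a mandated grading curve, a GPA cap, and a cap on a single grade, and it answers their question about curves without supermodularity. We also answer their question about large action sets $A$. With a fixed number $n\ge2$ of states, the share of preferences for which full commitment has no value is of order $(\ln|A|)^{-n(n-1)}$. The share tends to zero as $|A|$ grows, uniformly over all $n\geq 2$ and all interior priors.

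\medskip
\noindent\textit{Keywords}: Bayesian persuasion; cheap talk; partial commitment

\noindent\textit{JEL Codes}: D82, D83
\end{abstract}

\section{Introduction}

Commitment is usually partial. A school can promise that few students will receive the top grade, but it can hardly promise which students those will be. A rating agency can be held to the distribution of its ratings more easily than to the rule that produces them. When do promises of this kind improve on cheap talk?

For full commitment, \citet{KL} give a clean answer. With finitely many states and actions and generic preferences, Sender does strictly better under Bayesian persuasion than under cheap talk exactly when no partitional experiment is optimal. Less is known about partial commitment. For a Sender who can commit only to the distribution of his messages, they prove one direction of the equivalence when his utility is strictly supermodular, and they ask whether supermodularity is needed.

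We show that the equivalence requires very little commitment, and we identify how little. A \emph{technology} is a finite list of statistics, each a function of the message and the state. Sender can declare which messages he will use and cap the expectation of each statistic on the list. Within those limits he does as he pleases. Full commitment, commitment to a distribution of messages, and a cap on the frequency of one message are all technologies. A technology \emph{monitors} a state if, in that state, some statistic depends on the message.

If a technology monitors every state, then generically it is valuable if and only if a Sender who has that technology values randomization. With at least three actions and two states, the equivalence fails for a positive share of preferences under every other technology (Theorem~\ref{thm:main}). One direction needs neither monitoring nor any assumption on Sender's utility: for generic preferences of Receiver, a valuable technology is best used with randomization. In particular, supermodularity can be dropped.

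The other direction comes from a fact about cheap talk. Fix a technology that monitors every state. Generically, every cheap-talk equilibrium with a random outcome can be strictly improved for Sender, at no cost to Receiver, by capping just one of its statistics (Theorem~\ref{thm:cheap}).

Finally, we count how often full commitment is valuable when there are many actions. \citet{KL} show that the share of preferences for which it has no value vanishes if first the number of states and then the number of actions tends to infinity. They leave open the reverse order and the joint limit. We show that the share vanishes in both cases, and we find its exact order of magnitude for each fixed number $|\Omega|\ge2$ of states (Theorem~\ref{thm:share}).

\subsection*{Illustrative example}

A school (Sender) grades students, half of whom are weak and half strong. An employer (Receiver) assigns a graduate to a routine job $a$, a professional job $b$, or a grueling job $c$. Payoffs, before rescaling to $[0,1]$, are as follows.
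\[
\begin{array}{c|ccc}
\text{School} & a & b & c\\ \hline
\text{weak} & 1 & 2 & 0\\
\text{strong} & 0 & 2 & 1
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
\text{Employer} & a & b & c\\ \hline
\text{weak} & 3 & 0 & -4\\
\text{strong} & -1 & 0 & 1
\end{array}
\]
The employer chooses $a$ if the probability of a strong student is below $3/4$, $c$ if it is above $4/5$, and $b$ in between. Separating the two types gives the school $1$, and pooling them gives it $1/2$.

The best cheap-talk equilibrium involves randomization. The school gives a high grade to all strong students and to a quarter of the weak ones. After a high grade the employer mixes evenly between $b$ and $c$, which leaves the school indifferent about how to grade a weak student. The school obtains $5/4$.

Now let the school cap the share of high grades at $5/8$, its equilibrium level. The threat of $c$ is no longer needed to prevent grade inflation. The employer, who is indifferent, can choose $b$ for sure, and the school still wants to give its high grades to strong students first. Its payoff rises to $13/8$, while the employer's information and payoff are unchanged. Theorem~\ref{thm:cheap} says that generically such a trade is available in every equilibrium with a random outcome, however many states, actions, and messages it involves.

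Suppose instead that the school can make binding promises only about the grades of strong students. It must then still be deterred from inflating the grades of weak students, and it cannot obtain more than $5/4$ (see the proof of Theorem~\ref{thm:main}(iii)). Randomization is valuable, but this technology is not. This is why every state must be monitored.

\subsection*{Related literature}

The closest work is \citet{KL}, whose framework we adopt. Their Theorems~1 and~2 compare cheap talk \citep{CS} with Bayesian persuasion \citep{KG}, and follow from ours by taking the technology to be full commitment. We borrow their observation that Receiver's strict incentives under a partition survive a small change in Sender's strategy. Their proof of the converse splits one of Receiver's beliefs in two. A partially committed Sender may be unable to do this, so our proof holds beliefs fixed and changes Receiver's responses.

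\citet{LL} introduce commitment to a distribution of messages and analyze it by optimal-transport duality. \citet{Jain} derives this form of commitment from a dynamic game. The shadow taxes that we use are the same dual variables, and their role is familiar from the study of quotas \citep{JS,MMY,Frankel}. \citet{Min} and \citet{LRS} study commitment that binds only with some probability, a model that our results do not cover.

\citet{Arieli} show that cheap-talk equilibria with random outcomes are generically inefficient. Theorem~\ref{thm:cheap} adds that a Pareto improvement can be sustained in equilibrium by a single cap. \citet{Park} proves that generic cheap-talk games have finitely many equilibria once messages with the same response are merged. We use the same reduction, and our Lemma~\ref{lem:onto} is a regularity statement in the same spirit. That lemma was suggested by the theory of parallel redrawings of points and hyperplanes \citep{Whiteley}; we give a direct proof.

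\section{Set-up and definitions}

\subsubsection*{Preferences, shares, and genericity}

Receiver (she) chooses an action from a finite set $A$. The state lies in a finite set $\Omega$ and is drawn from an interior prior $\mu_0$. Sender (he) and Receiver have utilities $u_S,u_R:A\times\Omega\to[0,1]$, and the pair $(u_S,u_R)$ is the \emph{environment}. The \emph{share} of a set of environments is its Lebesgue measure in $[0,1]^{2|A||\Omega|}$. A claim holds \emph{generically} if, with all other primitives fixed, it holds on a set of share one.

Following \citet{KL}, we say that $u_R$ satisfies \emph{partitional-unique-response} if Receiver has a unique optimal action on learning that the state lies in $E$, for each nonempty $E\subseteq\Omega$. This fails only within finitely many hyperplanes, so it holds generically.

\subsubsection*{Cheap talk}

The message space $M$ is finite, with $|M|>\max\{|\Omega|,|A|\}$. A \emph{profile} consists of strategies $\sigma:\Omega\to\Delta M$ and $\rho:M\to\Delta A$, and it gives expected payoffs $U_S(\sigma,\rho)$ and $U_R(\sigma,\rho)$. Write $M_\sigma$ for the set of messages sent with positive probability. A profile is \emph{R-BR} if $\rho$ maximizes $U_R(\sigma,\cdot)$. It is a \emph{cheap-talk equilibrium} if, in addition, $\sigma$ maximizes $U_S(\cdot,\rho)$. The \emph{cheap-talk payoff} is the largest $U_S$ in such an equilibrium.

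The \emph{outcome} of a profile is the induced map from $\Omega$ to $\Delta A$. It is \emph{deterministic} if each state leads to a single action, and \emph{random} otherwise.

\subsubsection*{Technologies and their value}

A \emph{statistic} is a function $g:M\times\Omega\to\R$. Its expectation under $\sigma$ is
\[
\bar g(\sigma)=\sum_{\omega,m}\mu_0(\omega)\sigma(m|\omega)g(m,\omega).
\]
A \emph{technology} $\G$ is a finite set of statistics. A \emph{policy} specifies a \emph{scale} $N\subseteq M$ and a cap $\kappa_g\in\R\cup\{\infty\}$ for each $g\in\G$. A strategy $\sigma$ \emph{complies} with the policy if $M_\sigma\subseteq N$ and $\bar g(\sigma)\le\kappa_g$ for all $g\in\G$. Floors and equalities can be expressed by including $-g$ in $\G$.

A profile is an \emph{equilibrium under the policy} if it is R-BR, $\sigma$ complies, and $\sigma$ maximizes $U_S(\cdot,\rho)$ among complying strategies. A \emph{$\G$-equilibrium} is an equilibrium under some policy, and the \emph{$\G$-payoff} is the largest $U_S$ in a $\G$-equilibrium. Every cheap-talk equilibrium is a $\G$-equilibrium. We say that \emph{$\G$ is valuable} if the $\G$-payoff exceeds the cheap-talk payoff, and that it \emph{has no value} otherwise.

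The technology \emph{monitors} state $\omega$ if $g(\cdot,\omega)$ is nonconstant for some $g\in\G$. Each of the following technologies monitors every state.
\begin{itemize}
\item \emph{Full commitment} consists of the indicators of all pairs $(m,\omega)$. A policy can then pin down $\sigma$, so the $\G$-payoff is the Bayesian persuasion payoff.
\item \emph{A curve} consists of the indicators of all messages. Its $\G$-equilibria are the curve equilibria of \citet{KL}.
\item \emph{A GPA cap} consists of one nonconstant function of the message alone. The indicator of a single message is a special case.
\end{itemize}
As the last two examples show, monitoring a state does not require anyone but Sender to observe it.

\subsubsection*{Value of randomization}

A profile is \emph{partitional} if each $\sigma(\cdot|\omega)$ puts probability one on a single message, denoted by $\sigma(\omega)$. We say that \emph{$\G$-committed Sender values randomization} if no partitional $\G$-equilibrium yields the $\G$-payoff. We say that \emph{cheap-talk Sender values randomization} if no partitional cheap-talk equilibrium yields the cheap-talk payoff. All these sets of equilibria are nonempty and compact (Appendix~\ref{app:tax}), so the best payoff in each is attained.

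\section{Value of a technology and randomization under it}

Our main result describes the technologies whose value can be read off from whether their owner needs to randomize.

\begin{thm}\label{thm:main}
Fix a technology $\G$.
\begin{enumerate}
\item[(i)] Suppose $\G$ monitors every state. Generically, $\G$ is valuable if and only if $\G$-committed Sender values randomization.
\item[(ii)] The only-if direction holds without the monitoring assumption, for every $u_S$ and every $u_R$ that satisfies partitional-unique-response.
\item[(iii)] Suppose $|A|\ge3$, $|\Omega|\ge2$, and some state is not monitored. For a positive share of environments, $\G$-committed Sender values randomization but $\G$ has no value.
\end{enumerate}
\end{thm}

Thus, with at least three actions and two states, the generic equivalence holds for $\G$ exactly when $\G$ monitors every state. We explain part (ii) here and the if direction of part (i) in the next section. Part (iii) generalizes the illustrative example. All proofs are in the Appendix.

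By linear programming duality, caps act on Sender like a tax on messages that he takes into account but never pays. Suppose that a best $\G$-equilibrium is partitional, and scale its tax down toward zero while holding the profile fixed. If Sender's messages stay optimal all the way, the profile needs no commitment. Otherwise, there is a point at which some state is about to switch to another message. That message was held back only by the tax, so Sender truly prefers the action it induces. Keep the tax at this level, and move a little probability in that state to the preferred message. Sender is willing to do so, since he is indifferent after tax. Receiver's responses do not change, since they were strictly optimal. With the caps reset accordingly, we have found a better $\G$-equilibrium, which is a contradiction.

\section{Value of a technology and randomization in cheap talk}

We now start from a cheap-talk equilibrium and ask what it takes to improve on it.

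\begin{thm}\label{thm:cheap}
Suppose $\G$ monitors every state. Generically, for every cheap-talk equilibrium with a random outcome, there is a policy that caps a single statistic in $\G$, and an equilibrium under that policy, in which Sender's payoff is strictly higher and Receiver's payoff is the same. In particular, generically, $\G$ is valuable if cheap-talk Sender values randomization.
\end{thm}

Theorem~\ref{thm:cheap} yields the if direction of Theorem~\ref{thm:main}(i). If $\G$ has no value, the best cheap-talk equilibrium has a deterministic outcome, and so a partitional equilibrium attains the $\G$-payoff.

The proof has three ingredients. First, once messages with the same response are merged, Sender's indifference conditions are generically linearly independent (Lemma~\ref{lem:onto}). Any small tax can therefore be offset by adjusting the probabilities with which Receiver mixes. Sender's strategy remains optimal, and Receiver is indifferent to the adjustment.

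Second, generically some of these adjustments change Sender's true payoff (Lemma~\ref{lem:responsive}). To prove this, we perturb the utilities in directions that leave the relevant adjustments unchanged but alter their effect on that payoff.

Third, a single cap provides a tax in only one direction, which may be the wrong one. But the names of the messages in a cheap-talk equilibrium are arbitrary. Averaged over all renamings, the tax is the same for every message and has no effect. So either some renaming helps Sender or every renaming is neutral. When every state is monitored, the second ingredient rules out neutrality for at least one statistic.

The proof of Theorem~\ref{thm:main}(ii) also shows that a need to randomize persists as Sender acquires more commitment power.

\begin{cor}\label{cor:monotone}
Let $\G\subseteq\G'$, and let $u_R$ satisfy partitional-unique-response. If $\G$-committed Sender values randomization, then so does $\G'$-committed Sender.
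\end{cor}

\section{Application to grading}

\citet{KL} interpret states as students' relevant attributes and messages as grades. A partitional strategy is then a \emph{fair} grading scheme, since it treats students with the same relevant attributes alike. Their theorem implies that, generically, a school that benefits from some grading policy would grade unfairly if it had full commitment.

Theorem~\ref{thm:main} speaks to the commitment power that the school actually has. If it benefits from a curve, then every optimal use of a curve is unfair. If it benefits from a GPA cap, then every optimal use of that cap is unfair. These statements hold for any preferences of the school and generic preferences of employers. The first of them answers the question in Section~5 of \citet{KL}. For generic environments both converses hold as well: if the best use of the instrument requires unfair grades, the school strictly prefers having the instrument to grading at its discretion.

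Our policies let the school remove grades from its scale. That power is not needed when the statistics depend only on the grade.

\begin{prop}\label{prop:scale}
Suppose every statistic in $\G$ is a function of the message alone. Theorems~\ref{thm:main} and~\ref{thm:cheap} remain true if every policy is required to have scale $M$.
\end{prop}

\section{How often is commitment valuable with many actions?}

This section concerns full commitment. \citet{KL} show that the share of environments in which it has no value is at least $|A|^{-|A|}$, and that the share converges to this bound as $|\Omega|\to\infty$. With a fixed state space, the share decays much more slowly in $|A|$.

\begin{thm}\label{thm:share}
Let $\pi$ be the share of environments in which full commitment has no value.
\begin{enumerate}
\item[(i)] For every $A$, $\Omega$, and interior prior, $\pi\ge(1+\ln|A|)^{-|\Omega|(|\Omega|-1)}$.
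\item[(ii)] For every integer $d\ge2$ there is a constant $C_d$ such that $\pi\le C_d(\ln|A|)^{-d(d-1)}$ whenever $|A|\ge2$ and $|\Omega|\ge d$, for every interior prior.
\end{enumerate}
\end{thm}

With $d=|\Omega|$, the two bounds agree up to a factor that depends only on $|\Omega|$. With $d=2$, part (ii) shows that $\pi\to0$ as $|A|\to\infty$, uniformly over all interior priors and all state spaces with at least two elements. This settles the reversed limit and the joint limit left open in Section~6 of \citet{KL}.

Here is the intuition. Among many random actions, the number that are ever optimal for Receiver is of order $(\ln|A|)^{|\Omega|-1}$. If one of them is Sender's favorite in every state and is also optimal at the prior, he needs no commitment. This gives the lower bound. For the upper bound, we show that about as many actions are optimal at beliefs that are nearly certain of any given state. A committed Sender can induce any of these with small probability. For a partition to be optimal, its action must therefore be almost his favorite among them, in each state separately.

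\appendix
\section{Appendix}

\subsection{Notation and supporting taxes}\label{app:tax}

Write $u_\omega=u_S(\cdot,\omega)\in\R^A$ and $\rho_m=\rho(\cdot|m)\in\R^A$. Let $e_m\in\R^M$ be the indicator of $m$, and let $\one$ be a vector of ones. For $p\in\R^M$ and $h\in\R^\Omega$, let $p\otimes h$ be the function $(m,\omega)\mapsto p_mh_\omega$.

A \emph{tax} is a function $\tau=\sum_{g\in\G}\alpha_g g$ with all $\alpha_g\ge0$. It \emph{supports} $(\sigma,\rho)$ if
\begin{equation}\label{eq:support}
\sigma(m|\omega)>0\quad\Longrightarrow\quad
\rho_m\cdot u_\omega-\tau(m,\omega)\ \ge\ \rho_{m'}\cdot u_\omega-\tau(m',\omega)\quad\text{for all }m'\in M_\sigma.
\end{equation}

\begin{lem}\label{lem:tax}
An R-BR profile is a $\G$-equilibrium if and only if some tax supports it. In that case, the policy can be chosen to cap only the statistics with $\alpha_g>0$.
\end{lem}

\begin{proof}
If $(\sigma,\rho)$ is an equilibrium under a policy, it remains one when the scale is reduced to $M_\sigma$ and each cap is lowered to $\bar g(\sigma)$. Sender's problem is then a linear program. By duality, there are $\alpha_g\ge0$ such that $\sigma$ maximizes $U_S(\cdot,\rho)-\sum_g\alpha_g\bar g(\cdot)$ among all strategies that use only $M_\sigma$. This is \eqref{eq:support}.

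Conversely, given \eqref{eq:support}, take the scale $M_\sigma$ and cap each $g$ with $\alpha_g>0$ at $\bar g(\sigma)$. Any complying $\sigma'$ satisfies $U_S(\sigma',\rho)-U_S(\sigma,\rho)\le\sum_g\alpha_g(\bar g(\sigma')-\bar g(\sigma))\le0$.
\end{proof}

For a given support of $\sigma$, the set of $\rho$ that satisfy \eqref{eq:support} for some tax is a projection of a polyhedron, so it is closed. Shrinking the support preserves \eqref{eq:support}, and R-BR is a closed condition. Hence the set of $\G$-equilibria is compact, and so is the set of partitional ones. The corresponding sets of cheap-talk equilibria are plainly compact. All four sets contain a babbling profile with a single message.

We use two further facts about cheap talk. First, an R-BR profile supported by the zero tax becomes a cheap-talk equilibrium if Receiver treats every unsent message like some fixed message in $M_\sigma$. Second, merging messages in $M_\sigma$ that have the same response preserves a cheap-talk equilibrium and its outcome. If the outcome is deterministic, the merged equilibrium is partitional, and distinct messages in it induce distinct pure actions.

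\subsection{Generic environments for the proofs}

In this subsection, utilities range over all of $\R^{2|A||\Omega|}$. Each exceptional set below is semialgebraic and hence measurable. We use the following criterion for such a set to be null.

\begin{lem}\label{lem:null}
Let $T_\theta$ be affine bijections of $\R^{2|A||\Omega|}$ that depend continuously on $\theta$, where $\theta$ ranges over a nonempty open subset of a Euclidean space. Let $X$ be a Borel set. If $\{\theta:T_\theta(u_S,u_R)\in X\}$ is null for every $(u_S,u_R)$, then $X$ is null.
\end{lem}

\begin{proof}
By Tonelli's theorem, $T_\theta^{-1}X$ is null for some $\theta$. Affine bijections preserve null sets.
\end{proof}

\subsubsection{General-position environments}

For nonempty $E\subseteq\Omega$ and $B\subseteq A$, define the subspace
\[
V(E,B)=\Big\{x\in\R^\Omega:\ x\text{ vanishes off }E,\text{ and }\sum_\omega x(\omega)u_R(a,\omega)\text{ is the same for all }a\in B\Big\}.
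\]
An environment is in \emph{general position} if $\dim V(E,B)=\max\{0,|E|-|B|+1\}$ for all $E$ and $B$, and every sum of such subspaces that contains $\mu_0$ equals $\R^\Omega$.

For $s\in(0,\infty)^\Omega$, \emph{rescaling by $s$} means replacing $u_R(a,\omega)$ with $s_\omega u_R(a,\omega)$. Let $S$ be the diagonal matrix with entries $s_\omega$. Rescaling replaces each $V(E,B)$ with $S^{-1}V(E,B)$.

\begin{lem}\label{lem:position}
Generically, the environment is in general position.
\end{lem}

\begin{proof}
The subspace $V(E,B)$ is the kernel of a $(|B|-1)\times|E|$ matrix of utility differences. Its entries vary freely, so generically it has full rank. Next, fix a collection of pairs $(E,B)$, and suppose that the sum $V$ of their subspaces is proper. After rescaling by $s$, the sum contains $\mu_0$ only if $S\mu_0\in V$. Since $\mu_0$ is interior, this holds for a null set of $s$. If instead $V=\R^\Omega$, this remains true after rescaling. Apply Lemma~\ref{lem:null} to each of the finitely many collections.
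\end{proof}

\subsubsection{Maximal-rank environments}

A \emph{pattern} is a list $(E_m,B_m)_{m\in N}$, where $N\subseteq M$, $E_m\subseteq\Omega$, and $B_m\subseteq A$ are all nonempty. There are finitely many patterns. Given a pattern, let $I=\{(m,\omega):m\in N,\ \omega\in E_m\}$. Let $\hat\D$ be the space of lists $y=(y_m)_{m\in N}$ such that $y_m\in\R^A$ vanishes off $B_m$ and $\one\cdot y_m$ is the same for all $m$. Let $\D$ be the subspace on which this common sum is zero. Elements of $\D$ are adjustments to Receiver's mixing probabilities. Define
\[
L:\hat\D\times\R^\Omega\to\R^I,\qquad L(y,w)_{m\omega}=y_m\cdot u_\omega-w_\omega .
\]
An environment has \emph{maximal rank} if, for every pattern, no other choice of $u_S$ gives $L$ a higher rank. This holds generically, because for each pattern it suffices that one minor, which is a nonzero polynomial in $u_S$, does not vanish.

Say that $\delta\in\D$ \emph{offsets} a function $\tau:M\times\Omega\to\R$ if there is $w\in\R^\Omega$ such that
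\begin{equation}\label{eq:offset}
\delta_m\cdot u_\omega-\tau(m,\omega)=w_\omega\quad\text{for all }(m,\omega)\in I.
\end{equation}

\begin{lem}\label{lem:onto}
Fix a pattern in a maximal-rank environment. Suppose there are pairwise distinct lotteries $\rho_m\in\Delta B_m$, $m\in N$, and a vector $v\in\R^\Omega$ with $\rho_m\cdot u_\omega=v_\omega$ for all $(m,\omega)\in I$. Then $L(\D\times\R^\Omega)=\R^I$. Equivalently, every function $\tau$ is offset by some $\delta\in\D$.
\end{lem}

\begin{proof}
Let $W=L(\D\times\R^\Omega)$ and $z=(\rho,v)$. Since $\hat\D=\D+\R\rho$ and $Lz=0$, the space $W$ is the whole image of $L$. Extend each $\lambda\in\R^I$ by zero to $N\times\Omega$. Then $\lambda\in W^\perp$ if and only if
\begin{equation}\label{eq:perp}
\sum_m\lambda_{m\omega}=0\ \text{ for each }\omega,\qquad
\sum_\omega\lambda_{m\omega}u_\omega\ \text{ is constant on }B_m\text{ for each }m.
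\end{equation}

We first show that every $\lambda\in W^\perp$ also satisfies
\begin{equation}\label{eq:moment}
\sum_m\lambda_{m\omega}\rho_m=0\quad\text{for each }\omega.
\end{equation}
The step is a standard one for matrices of maximal rank (cf.\ \citealp{Flanders}). Replacing each $u_\omega$ with $u_\omega+tu'_\omega$ replaces $L$ with $L+tL'$, where $L'(y,w)_{m\omega}=y_m\cdot u'_\omega$. Choose $z_1,\dots,z_r$ such that $Lz_1,\dots,Lz_r$ is a basis of $W$. If $L'z\notin W$, then for small $t\ne0$ the vectors $(L+tL')z_i$, $i\le r$, and $(L+tL')(z/t)=L'z$ are linearly independent. This contradicts maximal rank. Hence $L'z\in W$, so $\sum_\omega u'_\omega\cdot\sum_m\lambda_{m\omega}\rho_m=0$. Since $u'$ is arbitrary, \eqref{eq:moment} follows.

Now suppose $W^\perp\neq\{0\}$, and take a nonzero $\lambda\in W^\perp$ with as few nonzero entries as possible. By \eqref{eq:perp}, there are a state $\omega^*$ and messages $m_0\ne m_1$ such that $\lambda_{m_0\omega^*}$ and $\lambda_{m_1\omega^*}$ are both nonzero. Choose $a$ with $\rho_{m_0}(a)\ne\rho_{m_1}(a)$, and set
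\[
\lambda'_{m\omega}=\big(\rho_m(a)-\rho_{m_0}(a)\big)\lambda_{m\omega}.
\]
The first condition in \eqref{eq:perp} holds for $\lambda'$ by \eqref{eq:perp} and \eqref{eq:moment}. The second holds because the multiplier depends only on $m$. So $\lambda'\in W^\perp$. But $\lambda'$ is nonzero at $(m_1,\omega^*)$, zero at $(m_0,\omega^*)$, and zero wherever $\lambda$ is. This contradicts the choice of $\lambda$.
\end{proof}

\subsubsection{Responsive environments}

Fix $h\in\R^\Omega$ with no zero entry. Say that a pattern \emph{splits} if $\R^\Omega$ is the direct sum of the subspaces $V_m=V(E_m,B_m)$, $m\in N$. In that case, write $\mu_0=\sum_m x_m$ with $x_m\in V_m$, and define
\[
\Phi(\delta)=\sum_{m,\omega}x_m(\omega)\,\delta_m\cdot u_\omega,\qquad
Z=\{\delta\in\D:\ \delta\text{ offsets }p\otimes h\text{ for some }p\in\R^M\}.
\]
Note that the $x_m$ do not depend on $u_S$, while $Z$ does not depend on $u_R$. Consider three statements about a pattern that splits:
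\begin{enumerate}
\item[(a)] $\Phi(\delta)=0$ for all $\delta\in Z$.
\item[(b)] $\sum_m(h\cdot x_m)\delta_m=0$ for all $\delta\in Z$.
\item[(c)] If $x_m(\omega)x_{m'}(\omega)\ne0$ for some $\omega$, then $\delta_m=\delta_{m'}$ for all $\delta\in Z$.
\end{enumerate}
An environment is \emph{$h$-responsive} if (a) implies (c) for every pattern that splits.

\begin{lem}\label{lem:responsive}
Generically, the environment is $h$-responsive.
\end{lem}

\begin{proof}
Fix a pattern. It suffices to show that two sets of environments are null.

\emph{The pattern splits, (a) holds, and (b) fails.} For $\theta\in\R^A$, replace each $u_\omega$ with $u_\omega+h_\omega\theta$. This adds $(\delta_m\cdot\theta)h_\omega$ to $\delta_m\cdot u_\omega$, and the added term can be absorbed into $p_mh_\omega$. So $Z$ does not depend on $\theta$. Neither do the subspaces $V_m$, the vectors $x_m$, or the truth of (b). However, $\Phi(\delta)$ becomes
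\[
\Phi(\delta)+\theta\cdot\sum_m(h\cdot x_m)\delta_m .
\]
If (b) fails at some $\delta\in Z$, this expression vanishes only on a hyperplane of $\theta$. Lemma~\ref{lem:null} shows that the first set is null.

\emph{The pattern splits, (b) holds, and (c) fails.} Rescale $u_R$ by $s$. This changes neither $Z$ nor whether the pattern splits. Suppose that it splits, and let $P_m$ be the projections associated with the direct sum $\bigoplus_m V_m$ before rescaling. After rescaling, the components of $\mu_0$ are $x^s_m=S^{-1}P_mS\mu_0$. For $\delta\in Z$ and $a\in A$, let $D=\sum_m\delta_m(a)P_m$. Coordinate $a$ of the equation in (b) reads
\begin{equation}\label{eq:laurent}
\sum_{\omega,\omega'}h_\omega D_{\omega\omega'}\mu_0(\omega')\frac{s_{\omega'}}{s_\omega}=0 .
\end{equation}
Suppose $D$ is not diagonal for some $\delta$ and $a$. The ratios $s_{\omega'}/s_\omega$ with $\omega\ne\omega'$ are distinct nonconstant Laurent monomials, and $h$ and $\mu_0$ have no zero entry. So \eqref{eq:laurent}, and hence (b), holds only for a null set of $s$.

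Suppose instead that $D$ is diagonal for all $\delta$ and $a$. Since $Sx^s_m\in V_m$, we have $DSx^s_m=\delta_m(a)Sx^s_m$. Thus $\delta_m(a)=D_{\omega\omega}$ whenever $x^s_m(\omega)\ne0$, and (c) holds for every $s$. In either case, the rescaled environment lies in the second set only for a null set of $s$. By Lemma~\ref{lem:null}, that set is null.
\end{proof}

\subsection{Key Proposition}

Suppose $\G$ monitors every state. Let $H\subseteq\R^\Omega$ be the span of the vectors $g(\ell,\cdot)-g(\ell',\cdot)$, where $g\in\G$ and $\ell,\ell'\in M$. By monitoring, $H$ is not contained in any coordinate hyperplane. A real vector space is not a finite union of proper subspaces, so we can fix $h\in H$ with no zero entry. This choice does not depend on the environment.

\begin{prop}\label{prop:key}
Let $\G$ and $h$ be as above. Suppose the environment satisfies partitional-unique-response, is in general position, has maximal rank, and is $h$-responsive. For every cheap-talk equilibrium with a random outcome, there is an R-BR profile, supported by a tax $\varepsilon g$ with $g\in\G$ and $\varepsilon>0$, that gives Sender strictly more and Receiver the same.
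\end{prop}

\begin{proof}
\emph{Step 1: the pattern of the equilibrium.} Let $(\sigma,\rho)$ be the equilibrium. After merging, the responses $\rho_m$ for $m\in N=M_\sigma$ are pairwise distinct. If $\sigma$ were partitional, partitional-unique-response would make the outcome deterministic. So some state $\omega^*$ sends two messages $m_1\ne m_2$ with positive probability.

Let $v_\omega=\max_{m\in N}\rho_m\cdot u_\omega$, let $E_m=\{\omega:\rho_m\cdot u_\omega=v_\omega\}$, and let $B_m$ be the support of $\rho_m$. Each $E_m$ contains the states that send $m$. Lemma~\ref{lem:onto} applies to this pattern, and comparing dimensions gives
\begin{equation}\label{eq:count}
\sum_m|E_m|\le\sum_m(|B_m|-1)+|\Omega| .
\end{equation}
Let $x_m(\omega)=\mu_0(\omega)\sigma(m|\omega)$. By R-BR, $x_m$ is a nonzero element of $V_m=V(E_m,B_m)$. General position gives $\dim V_m=|E_m|-|B_m|+1$, so $\sum_m\dim V_m\le|\Omega|$ by \eqref{eq:count}. The sum of the $V_m$ contains $\sum_mx_m=\mu_0$, so it equals $\R^\Omega$. Hence the pattern splits, and the $x_m$ are the components of $\mu_0$.

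By Lemma~\ref{lem:onto}, some $\delta$ offsets $e_{m_1}\otimes h$. This $\delta$ lies in $Z$ and satisfies $(\delta_{m_1}-\delta_{m_2})\cdot u_{\omega^*}=h_{\omega^*}\ne0$. So (c) fails. Since the environment is $h$-responsive,
\begin{equation}\label{eq:nonzero}
\Phi\text{ is not identically zero on }Z.
\end{equation}

\emph{Step 2: choosing a statistic and renaming the messages.} For a permutation $\varphi$ of $M$, let $g^\varphi(m,\omega)=g(\varphi(m),\omega)$. We claim that there are $g\in\G$, a permutation $\varphi$, and $\delta\in\D$ such that $\delta$ offsets $g^\varphi$ and $\Phi(\delta)>0$.

Suppose not. The adjustments that offset a given $g^\varphi$ form a translate of the subspace of adjustments that offset zero. Since $\Phi\le0$ on the translate, $\Phi$ vanishes on the subspace. We can therefore define a linear functional $F$ on $\R^{M\times\Omega}$ by $F(\tau)=\Phi(\delta)$, where $\delta$ is any adjustment that offsets $\tau$. If $\tau$ depends only on the state, then $\delta=0$ offsets it, so $F(\tau)=0$. This applies to $\sum_\varphi g^\varphi$. Since each $F(g^\varphi)\le0$, it follows that $F(g^\varphi)=0$ for all $g$ and $\varphi$.

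Take $m\ne m'$ and $\ell\ne\ell'$ in $M$. Choose $\varphi$ with $\varphi(m)=\ell$ and $\varphi(m')=\ell'$, and obtain $\varphi'$ by exchanging these two values. Then
\[
g^\varphi-g^{\varphi'}=(e_m-e_{m'})\otimes\big(g(\ell,\cdot)-g(\ell',\cdot)\big).
\]
Since $h\in H$, linearity gives $F((e_m-e_{m'})\otimes h)=0$. Also $F(\one\otimes h)=0$. Hence $F(p\otimes h)=0$ for all $p\in\R^M$, which contradicts \eqref{eq:nonzero}. This proves the claim.

\emph{Step 3: the improvement.} Take $g$, $\varphi$, and $\delta$ from Step~2, with $w$ as in \eqref{eq:offset}. For $m\in N$, let
\[
\sigma'(\varphi(m)|\omega)=\sigma(m|\omega),\qquad \rho'_{\varphi(m)}=\rho_m+\varepsilon\delta_m,
\]
and define $\rho'$ arbitrarily on other messages. For small $\varepsilon>0$, each $\rho'_{\varphi(m)}$ is a lottery on $B_m$. So $(\sigma',\rho')$ is R-BR and Receiver's payoff is unchanged. Under the tax $\varepsilon g$, Sender's net payoff from $\varphi(m)$ in state $\omega$ is
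\[
\rho_m\cdot u_\omega+\varepsilon\big(\delta_m\cdot u_\omega-g^\varphi(m,\omega)\big).
\]
This equals $v_\omega+\varepsilon w_\omega$ if $\omega\in E_m$. If $\omega\notin E_m$, it is strictly smaller for small $\varepsilon$. Thus $\varepsilon g$ supports $(\sigma',\rho')$. Finally, $U_S(\sigma',\rho')=U_S(\sigma,\rho)+\varepsilon\Phi(\delta)>U_S(\sigma,\rho)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:monotone}}

\begin{lem}\label{lem:partition}
Let $\G$ and $u_S$ be arbitrary, and let $u_R$ satisfy partitional-unique-response. If a partitional $\G$-equilibrium yields the $\G$-payoff, then so does a partitional cheap-talk equilibrium.
\end{lem}

\begin{proof}
Let $(\sigma,\rho)$ be the $\G$-equilibrium, and let $\tau$ support it. For $m\in M_\sigma$ and $\omega\in\Omega$, define the affine function
\[
f_{m\omega}(t)=(\rho_m-\rho_{\sigma(\omega)})\cdot u_\omega-t\big(\tau(m,\omega)-\tau(\sigma(\omega),\omega)\big).
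\]
The tax $t\tau$ supports the profile exactly when all $f_{m\omega}(t)\le0$. Let $t^*$ be the smallest $t\in[0,1]$ with this property. If $t^*=0$, resetting the responses to unsent messages gives the required cheap-talk equilibrium.

Suppose $t^*>0$. Then some $f_{m\omega}$ vanishes at $t^*$ and is positive below $t^*$, so $f_{m\omega}(0)>0$. Obtain $\sigma'$ from $\sigma$ by sending $m$ with probability $\varepsilon\in(0,1)$ in state $\omega$, and $\sigma(\omega)$ with the remaining probability. Then $M_{\sigma'}=M_\sigma$, and $t^*\tau$ supports $(\sigma',\rho)$ because $f_{m\omega}(t^*)=0$. Under $\sigma$, Receiver's response to each message in $M_\sigma$ is uniquely optimal, so $(\sigma',\rho)$ is R-BR for small $\varepsilon$. By Lemma~\ref{lem:tax}, it is a $\G$-equilibrium. It gives Sender $\varepsilon\mu_0(\omega)f_{m\omega}(0)$ more than the $\G$-payoff, which is impossible.
\end{proof}

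\begin{proof}[Proof of parts (i) and (ii)]
Lemma~\ref{lem:partition} gives the contrapositive of (ii), and hence the only-if direction of (i). For the if direction, suppose $\G$ monitors every state. The hypotheses of Proposition~\ref{prop:key} hold generically, by Lemmas~\ref{lem:position} and~\ref{lem:responsive} and the genericity of maximal rank and partitional-unique-response. In such an environment, suppose $\G$ has no value. By Proposition~\ref{prop:key} and Lemma~\ref{lem:tax}, a best cheap-talk equilibrium has a deterministic outcome. Merging its messages gives a partitional $\G$-equilibrium that yields the $\G$-payoff.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $\omega_0$ be unmonitored, let $q=\mu_0(\omega_0)\in(0,1)$, and fix three actions $a,b,c$. Let $y^t\in\R^\Omega$ equal $tq$ at $\omega_0$ and agree with $\mu_0$ elsewhere. Let $\gamma(\omega)=\min_{a'\ne a}[u_R(a,\omega)-u_R(a',\omega)]$. Consider the environments with the following properties, where all rankings are strict.
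\begin{enumerate}
\item Sender ranks $b\succ a\succ c$ in $\omega_0$, and $b\succ c\succ a$ in every other state.
\item In every state, Receiver prefers $b$ to each action outside $\{a,b,c\}$.
\item $\gamma(\omega)<0$ for $\omega\ne\omega_0$, and $\mu_0\cdot\gamma>0$.
\item At the belief proportional to $y^{1/5}$, Receiver ranks $c\succ b\succ a$. At the belief proportional to $y^{3/10}$, she prefers $b$ to both $a$ and $c$.
\end{enumerate}
These conditions define an open set. To see that it is nonempty, give Receiver the utilities $(3,0,-4)/q$ from $(a,b,c)$ in $\omega_0$ and $(-1,0,1)/(1-q)$ in every other state, and make all other actions worse than these three. Then $\mu_0\cdot\gamma=1$, and her payoffs against $y^t$ are $(3t-1,0,1-4t)$. A positive affine transformation moves these utilities into $(0,1)$. So the conditions hold, together with partitional-unique-response, for a positive share of environments. Fix one of these.

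Let $\rho^*$ be the lottery over $b$ and $c$ with $\rho^*\cdot u_{\omega_0}=u_S(a,\omega_0)$. It puts positive probability on both actions. By properties 2 and 4, there is $t\in(1/5,3/10)$ such that $b$ and $c$ are both optimal against $y^t$. Let Sender send one message with probability $t$ in $\omega_0$ and with probability one in all other states, and a second message otherwise. Let Receiver answer the first message with $\rho^*$ and every other message with $a$. Property 3 makes $a$ optimal in $\omega_0$, so by property 1 this is a cheap-talk equilibrium. It gives Sender
\[
v^*=q\,u_S(a,\omega_0)+\sum_{\omega\ne\omega_0}\mu_0(\omega)\,\rho^*\cdot u_\omega .
\]

Now take any $\G$-equilibrium $(\sigma,\rho)$, and let $x_m(\omega)=\mu_0(\omega)\sigma(m|\omega)$. By property 3, some message has $x_m\cdot\gamma>0$. That message is sent in $\omega_0$, and $a$ is the unique best response to it. Since $\omega_0$ is unmonitored, every tax is constant across messages in $\omega_0$. So \eqref{eq:support} implies that Sender's payoff in $\omega_0$ is $u_S(a,\omega_0)$, and that $\rho_{m'}\cdot u_{\omega_0}\le u_S(a,\omega_0)$ for all $m'\in M_\sigma$. By properties 1 and 2, each such $\rho_{m'}$ lies in the triangle with vertices $a$, $c$, and $\rho^*$. In every state other than $\omega_0$, Sender's unique favorite point of this triangle is $\rho^*$.

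Hence $U_S(\sigma,\rho)\le v^*$, and $\G$ has no value. Equality requires Receiver to play $\rho^*$ after some message in $M_\sigma$. Partitional-unique-response rules this out when $\sigma$ is partitional, so $\G$-committed Sender values randomization.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:monotone}]
If $\G'$-committed Sender does not value randomization, Lemma~\ref{lem:partition} gives a partitional cheap-talk equilibrium that yields the $\G'$-payoff. This is a $\G$-equilibrium, and the $\G$-payoff is at most the $\G'$-payoff. So it yields the $\G$-payoff.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cheap}}

The first claim follows from Proposition~\ref{prop:key}, whose hypotheses hold generically, and Lemma~\ref{lem:tax}. If cheap-talk Sender values randomization, a best cheap-talk equilibrium has a random outcome, since otherwise merging would make it partitional. The second claim follows. \qed

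\subsection{Proof of Proposition \ref{prop:scale}}

When the scale must be $M$, Lemma~\ref{lem:tax} and the compactness argument hold with $m'$ ranging over all of $M$ in \eqref{eq:support}. The proof of Theorem~\ref{thm:main}(iii) applies as written. It remains to deter unsent messages in the improvements constructed in Lemma~\ref{lem:partition} and Proposition~\ref{prop:key}.

In Lemma~\ref{lem:partition}, the tax $\tau$ now depends only on the message, and it deters all deviations from $\sigma$. Let $m_0$ have the lowest tax in $M_\sigma$, and consider $m\notin M_\sigma$. If $\tau(m)\ge\tau(m_0)$, reset $\rho_m$ to $\rho_{m_0}$. Then $m$ is no better than $m_0$ under $t^*\tau$. If $\tau(m)<\tau(m_0)$, leave $\rho_m$ unchanged. Then $\tau(m)-\tau(\sigma(\omega))$ is negative for every $\omega$, so
\[
(\rho_m-\rho_{\sigma(\omega)})\cdot u_\omega\le\tau(m)-\tau(\sigma(\omega))\le t^*\big(\tau(m)-\tau(\sigma(\omega))\big).
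\]
Again $m$ is deterred under $t^*\tau$.

In Proposition~\ref{prop:key}, it suffices to find a lottery $\underline\rho$ with $\underline\rho\cdot u_\omega<v_\omega$ for every $\omega$. Using it after all unsent messages deters them for small $\varepsilon$. Let $\delta'$ offset $e_{m_1}\otimes\one$, and set
\[
\underline\rho=\frac1{|N|}\sum_{m\in N}\rho_m-\beta(\delta'_{m_1}-\delta'_{m_2}).
\]
For small $\beta>0$ this is a lottery. If $\omega$ lies in every $E_m$, then $\underline\rho\cdot u_\omega=v_\omega-\beta$. Otherwise the average of the $\rho_m\cdot u_\omega$ is strictly below $v_\omega$, and so is $\underline\rho\cdot u_\omega$ for small $\beta$. \qed

\subsection{Proof of Theorem \ref{thm:share}}

Let $k=|A|$ and $n=|\Omega|$. We treat all utilities as independent uniform random variables on $[0,1]$, so that shares are probabilities.

\subsubsection{Lower bound}

Let $A^*$ be the set of actions that are undominated for Receiver, in the sense that no other action is strictly better in every state. She plays only actions in $A^*$ on path. Suppose her optimal action at the prior is Sender's favorite element of $A^*$ in every state. Then babbling yields the persuasion payoff. Given $u_R$, this event has probability $|A^*|^{-n}$. By Jensen's inequality, $\pi\ge(\E|A^*|)^{-n}$.

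We bound $r(k,n)=\E|A^*|$ by the recursion of \citet{BKST}. Order the actions by Receiver's utility in the last state. The $j$th best is undominated exactly when it is undominated among the top $j$ in the other $n-1$ states. So $r(k,n)=\sum_{j\le k}r(j,n-1)/j$ for $n\geq 2$, and $r(k,1)=1$. By induction, $r(k,n)\le(1+\ln k)^{n-1}$. This proves part (i).

\subsubsection{Upper bound}

Fix $d\ge2$ and suppose $n\ge d$. Below, $C$ denotes constants that depend only on $d$. Let $K=2^{d+2}$ and $\eta=dK/\sqrt k$. By enlarging $C_d$, we may assume that $k$ is large enough that $\eta\le1/2$. Let $A_\omega$ be the set of actions that are optimal for Receiver at some belief $\mu$ with $\mu(\omega)\ge1-\eta$. This set is nonempty and depends only on $u_R$.

The expected number of vertices of the convex hull of $k$ random points in a $d$-dimensional cube is known to be of order $(\ln k)^{d-1}$ \citep{BB}. We need a version of the lower bound that applies to nearly degenerate beliefs and controls a negative moment.

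\begin{lem}\label{lem:many}
For every state $\omega$, $\E|A_\omega|^{-d}\le C(\ln k)^{-d(d-1)}$.
\end{lem}

\begin{proof}
Choose distinct states $\omega_1=\omega,\omega_2,\dots,\omega_d$. The loss vectors $\ell_a=(1-u_R(a,\omega_i))_{i\le d}$ are independent and uniform on $[0,1]^d$. Let $J=\lfloor(\log_2k)/(2d)\rfloor\ge1$ and $T=J^{d-1}$. For each of the $T$ indices $z=(z_2,\dots,z_d)\in\{1,\dots,J\}^{d-1}$, set
\[
t_1^z=\frac Kk\,2^{z_2+\dots+z_d},\qquad t_i^z=2^{-z_i}\quad(i\ge2).
\]
Then $\prod_it_i^z=K/k$, and $t_1^z/t_i^z\le K/\sqrt k$ for $i\ge2$. In particular, $t^z_1\le1$. Let $\mu^z$ be the belief on $\{\omega_1,\dots,\omega_d\}$ with weights proportional to $1/t_i^z$. It satisfies $\mu^z(\omega)\ge1-\eta$.

Call $z$ \emph{occupied} if some $\ell_a$ lies in $\prod_i(t_i^z/2,t_i^z]$. These $T$ boxes are disjoint subsets of the unit cube, each of volume $4/k$. By a union bound over sets of indices, the probability that at least $T/2$ indices are unoccupied is at most $2^T(1-2T/k)^k\le e^{-T}$.

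Let $Q_z=\prod_i[0,d\,t_i^z]$, let $\nu_a$ be the number of $z$ with $\ell_a\in Q_z$, and let $Y=\sum_a\nu_a^2$. A best response to $\mu^z$ minimizes $\sum_i\ell_{a,i}/t_i^z$. If $z$ is occupied, the minimum is at most $d$, so the loss vector of the best response lies in $Q_z$. Hence, when at least $T/2$ indices are occupied,
\[
T/2\le\sum_{a\in A_\omega}\nu_a\le\sqrt{|A_\omega|\,Y}.
\]
It follows that
\begin{equation}\label{eq:negmoment}
\E|A_\omega|^{-d}\le e^{-T}+4^dT^{-2d}\,\E Y^d .
\end{equation}

To bound $\E Y^d$, use the identity $\min\{t,t'\}=\sqrt{tt'}\,2^{-|\log_2(t/t')|/2}$. It shows that $Q_z\cap Q_{z'}$ has volume at most $(d^dK/k)\,2^{-\|z-z'\|_1/2}$. For an integer $1\le p\le2d$ and indices $z^1,\dots,z^p$, apply this bound to $z^1$ and the index farthest from it. This gives
\[
\E\nu_a^p=\sum_{z^1,\dots,z^p}\Pr\Big(\ell_a\in\bigcap_{r=1}^pQ_{z^r}\Big)
\le\frac{d^dK}{k}\sum_{z^1}\prod_{r=2}^p\sum_{z^r}2^{-\|z^r-z^1\|_1/(2p)}\le\frac{CT}{k}.
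\]
Now expand $Y^d$ as a sum over $d$-tuples of actions. At most $Ck^j$ tuples contain exactly $j$ distinct actions. By independence, each of them contributes at most $(CT/k)^j$ in expectation. So $\E Y^d\le CT^d$, and \eqref{eq:negmoment} gives $\E|A_\omega|^{-d}\le CT^{-d}$. Since $J\ge(\log_2k)/(4d)$, the lemma follows.
\end{proof}

Condition on a $u_R$ that satisfies partitional-unique-response, and suppose full commitment has no value. Outside a null set of environments, Theorem~\ref{thm:cheap} and merging give a partitional cheap-talk equilibrium that yields the persuasion payoff and in which distinct cells induce distinct actions. Let $j$ be the number of cells, and let $f(\omega)$ be the action taken in $\omega$. Given $u_R$, the partition determines $f$. We claim that, for every $\omega$,
\begin{align}
u_S(f(\omega),\omega)&\ge u_S(b,\omega)&&\text{for all }b\in f(\Omega),\label{eq:nec1}\\
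u_S(f(\omega),\omega)&\ge u_S(b,\omega)-2\eta&&\text{for all }b\in A_\omega.\label{eq:nec2}
\end{align}
The first is Sender's incentive constraint. For the second, let $b$ be optimal at a belief $\mu$ with $\mu(\omega)\ge1-\eta$. A committed Sender can send an unused message with probability $\varepsilon\mu(\omega')/\mu_0(\omega')$ in each state $\omega'$, and have Receiver answer it with $b$. For small $\varepsilon$, her responses to the other messages remain optimal. The change cannot benefit Sender, so
\[
\sum_{\omega'}\mu(\omega')\big[u_S(b,\omega')-u_S(f(\omega'),\omega')\big]\le0 .
\]
The terms with $\omega'\ne\omega$ sum to at least $-\eta$, and $\mu(\omega)\ge1/2$. This gives \eqref{eq:nec2}.

Now fix distinct states $\omega_1,\dots,\omega_d$, and fix any partition into $j$ cells that induce distinct actions. In a given state, \eqref{eq:nec1} has probability $1/j$. The maximum of $r$ independent uniform variables has mean $1-1/(r+1)$. Applying this to $A_\omega\setminus\{f(\omega)\}$ shows that \eqref{eq:nec2} has probability at most $|A_\omega|^{-1}+2\eta$. Sender's utilities are independent across states, so we may use \eqref{eq:nec2} in the $d$ chosen states and \eqref{eq:nec1} in the others. There are at most $j^n/j!$ partitions into $j$ cells. Therefore
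\[
\pi\le\E\sum_{j\ge1}\frac{j^n}{j!}\,j^{-(n-d)}\prod_{i=1}^d\big(|A_{\omega_i}|^{-1}+2\eta\big)
=\Big(\sum_{j\ge1}\frac{j^d}{j!}\Big)\,\E\prod_{i=1}^d\big(|A_{\omega_i}|^{-1}+2\eta\big).
\]
The series converges and depends only on $d$. By H\"older's inequality and Lemma~\ref{lem:many}, the last expectation is at most $C(\ln k)^{-d(d-1)}+C\eta^d$. Since $\eta=dK/\sqrt k$, this proves part (ii). \qed

\end{document}
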